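# The Cost of Discovery in MDPs with Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

In an MDP with unawareness (MDPU), a decision maker must discover some of her actions before she can use them. Halpern, Rong, and Saxena characterized when she can learn to play near-optimally, but their upper and lower bounds on the time required can be exponentially far apart. We define an explicit quantity $K$, the *discovery cost*, and show that the optimal learning time is linear in $K$ for every discovery probability function. Apart from an additive term unrelated to discovery and an arbitrarily small relative change in the failure probability, our bounds differ by logarithms and one factor of $T/\epsilon$, where $T$ is the mixing time and $\epsilon$ the accuracy. At high accuracy, we determine the time due to discovery up to constants. Our algorithm searches different states for different lengths of time, which can save a factor nearly linear in the number of states. One version of it takes no input but $\epsilon$.

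## 1 INTRODUCTION

A robot that is performing badly may need a maneuver that it has never thought of. Searching for one takes time, and the robot may not know in which situation the missing maneuver applies. If a long search in one situation has turned up nothing, there may be nothing there, or the robot may have been unlucky. How long should it continue before looking elsewhere?

Halpern, Rong, and Saxena [5] (HRS) introduced *MDPs with unawareness* to model such problems. The decision maker (DM) has an *explore* action. If some action is hidden at her current state, the $t$th attempt to find one succeeds with probability at least $d(t)$. HRS showed that near-optimal play can be learned if $\sum_t d(t)=\infty$ and, barring certain discovery, not otherwise. Their algorithm URMAX takes time polynomial in the usual parameters and in a number $K_0$, the length of a search that fails with probability about $\delta/N$. Here $N$ is the number of states and $\delta$ is the allowed probability of failure. Their lower bound is essentially the length of one search that fails with probability $\delta$.

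These bounds identify the polynomial-time cases, but do not determine the learning time. The lower bound does not grow with the number of states or actions. For $d(t)\sim 1/(t\ln t)$, the upper bound is exponential in $N$.

We determine how the learning time depends on $d$, on $N$, and on the number $k$ of hidden actions per state. The answer is a quantity $K(\delta)$ that reflects two obstacles. The DM may need to make all $Nk$ discoveries. Or she may need $m$ particular actions, each of which could be at any of $N/m$ states. For $T\ge 8\log_2 N$ and $0<\kappa<1$, we show that the optimal learning time $t^*$ satisfies

$$t^*(\delta)\ge \frac{K(\delta)}{432\,\epsilon},\qquad t^*((1+\kappa)\delta)=\tilde O\!\left(\frac{T\,K(\delta)}{\kappa\,\epsilon^2}+\frac{NAT^4}{\epsilon^3}\right).$$

Here $A$ is the number of actions per state. No regularity is assumed of $d$, and the hidden logarithms do not depend on it.

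For example, if $d(t)=\alpha/(t+\alpha)$, the optimal dependence on the number of states is $N^{\max(1,1/\alpha)}$, up to logarithms. Searching every state for $K_0$ steps costs $N^{1+1/\alpha}$, so a better allocation of search is needed. Our algorithm records how much trouble each state has caused, and searches longest at the first few states to cause a given amount of trouble.

We obtain three further results.

- When $\epsilon\le 1/(8N)$ and $T\ge4N^2$, equal search at all states is optimal. In this range we determine the time due to discovery up to constant factors in the time and in $\delta$.
- URMAX must be given $d$. We remove this requirement at the price of a factor $1/\epsilon$, and show that such a price can be unavoidable.
- When $\sum_t d(t)<\infty$, we find the exact best probability of eventually playing near-optimally.

The closest later work is that of Rong, Halpern, and Saxena [12], who apply the HRS bounds to continuous control. Other models involve unawareness of state variables and actions with help from an expert [6], growing awareness of states [16], actions generated at a one-time cost [15], and action sets chosen by the environment [3, 4]. To our knowledge, none of this work sharpens the HRS bounds.

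We borrow several devices. Raising a state's value to escape a bad region comes from real-time search [1, 10]. Monotone updates based on fresh samples are used in Delayed Q-learning [13], and cumulative deficits against a target are used in satisficing [14]. Spreading effort over all scales is familiar from restart schedules [11], our search for a target resembles posted-price search [9], and trees are a standard tool in lower bounds for MDPs [7]. What is new is the quantity $K$, the allocation of search by order of arrival at a level, and the proof that this allocation attains $K$.

Section 2 fixes notation, and Section 3 defines the discovery cost. Section 4 contains the lower bounds, and Section 5 the algorithms and the main theorem. Section 6 says what remains open.

## 2 PRELIMINARIES

**MDPs:** An MDP $M$ has a finite set $S$ of states, a finite nonempty set of actions at each state, transition probabilities, and a reward for each transition. Rewards lie in $[0,R]$, where $R\ge1$. We take $R=1$ except where $R$ appears explicitly. For a possibly history-dependent policy $\pi$, write $U(s,\pi,t)$ for its expected average reward over $t$ steps from $s$, and put $U(\pi)=\min_s\lim_t U(s,\pi,t)$.

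**The mixing time:** Let $0<\epsilon\le1$ and let $T$ be a positive integer. Following Kearns and Singh [8], $\pi$ has *$\epsilon$-return mixing time* at most $T$ if $U(s,\pi,t)\ge U(\pi)-\epsilon$ for all $s$ and all $t\ge T$. We write $\mathrm{Opt}=\mathrm{Opt}(M,\epsilon,T)$ for the supremum of $U(\pi)$ over these policies.

**MDPUs:** An MDPU has an underlying MDP. On first reaching a state, the DM is aware of some of its actions, possibly none; the others are *hidden*. She can play any action that she is aware of at that state. She can also play the explore action $a_0$, which leaves the state unchanged and has a nonnegative reward.

Suppose that $j\ge1$ actions are hidden at $s$, and that $a_0$ has been played there $t-1$ times since the last discovery at $s$ (or since the start). Then the next play reveals one hidden action with probability $D(j,t,s)$. We call the plays of $a_0$ at $s$ from one discovery to the next a *search*. HRS do not specify which action is revealed, so we regard the order of discovery as part of the MDPU. This convention is immaterial when at most one action per state is hidden.

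**URMAX:** This algorithm adapts RMAX [2] by treating $a_0$ as known at a state after $K_0$ plays, where $K_0$ is the least $x$ with $\sum_{t\le x}D(1,t)\ge\ln(4N/\delta)$. Theorem 5.2 of HRS states that it attains $\mathrm{Opt}-2\epsilon$, with probability $1-\delta$, in time polynomial in $K_0$, $T$, $1/\epsilon$, and the numbers of states and actions.

## 3 THE DISCOVERY COST

Fix integers $N,k\ge1$ and $A\ge k+1$, and any function $d:\{1,2,\dots\}\to[0,1]$. Let $\mathcal M$ be the class of MDPUs with at most $N$ states, at most $A$ actions per state, at most $k$ hidden actions per state, and $D(j,t,s)\ge d(t)$ for all $j\ge1$. In the setting of HRS one takes $d(t)=D(1,t)$.

**Definition 3.1:** The DM *succeeds at time $t$* if the average of the first $t$ rewards that she actually receives, including those for $a_0$, is at least $\mathrm{Opt}-2\epsilon$. The *learning time* $t^*(\delta)$ is the least $t_0\ge1$ for which some algorithm, in every MDPU in $\mathcal M$ and from every initial state, with probability at least $1-\delta$ succeeds at all times $t\ge t_0$. The algorithm may be randomized, and may depend on $N,A,k,d,T,\epsilon,\delta$.

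Let $X,X_1,X_2,\dots$ be independent *waiting times*, possibly infinite, with

$$\Pr(X>x)=\prod_{t=1}^x(1-d(t)).$$

**Definition 3.2:** For $0<\delta<1$, let

- $q_n(\delta)$ be the least integer $x$ with $\Pr(\max_{i\le n}X_i>x)\le\delta$;
- $\sigma(\delta)$ be the least integer $x$ with $\Pr(X_1+\dots+X_{Nk}>x)\le\delta$.

Each is $\infty$ if there is no such $x$. The *discovery cost* and the *uniform discovery cost* are

$$K(\delta)=\max\Big\{\sigma(\delta),\ \max_{1\le m\le N}\frac Nm\,q_{mk}(\delta)\Big\},\qquad \bar K(\delta)=\sigma(\delta)+Nq_{Nk}(\delta).$$

We omit $\delta$ when it is clear. The definitions give $\sigma\ge Nk$ and $q_{Nk}\le\sigma\le Nk\,q_{Nk}$. In particular, $K$ is finite exactly when $\sigma$ is. If $q_n(\delta)$ is finite, its minimality and a union bound give

$$\Pr(X\ge q_n(\delta))>\delta/n. \tag{1}$$

## 4 LOWER BOUNDS

Throughout this section, $\epsilon\le1/8$. In all our constructions $D(j,t,s)=d(t)$, transitions are deterministic, and $a_0$ has reward $0$. Hidden actions are named by their order of discovery, so names carry no information. We start with the first obstacle.

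**Example 4.1:** Arrange $N$ states in a cycle, with $k$ hidden actions at each. The last action to be discovered at a state moves to the next state with reward $1$. All other actions stay put with reward $0$. Then $\mathrm{Opt}=1$ for every $T$.

A DM who succeeds at time $t$ has played $a_0$ at most $2\epsilon t$ times. If some action is still hidden, she has not completed the cycle, so each unit of her reward required a separate discovery. Her total is then at most $2\epsilon t<(1-2\epsilon)t$, which is impossible. Hence success at time $t$ implies that the $Nk$ waiting times sum to at most $2\epsilon t$. It follows that

$$t^*(\delta)\ge\sigma(\delta)/(2\epsilon). \tag{2}$$

It also follows that the probability of ever succeeding is at most $\Pr(X<\infty)^{Nk}$. ∎

In this example the DM knows where to look. To conceal that information, we use two kinds of state, each with one known action.

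- A *rich* state has $k$ hidden actions. The first $k-1$ are copies of the known action, and the last is *useful*.
- A *decoy* has a number of hidden actions drawn uniformly from $\{0,\dots,k-1\}$, independently of everything else. All are copies of the known action.

Given an integer $q\ge1$, call such a state *open* if it has seen fewer than $k$ discoveries and fewer than $q$ plays of $a_0$. The probability of a history is a product of factors for the DM's choices and one factor per state for the outcomes of $a_0$ there.

**Lemma 4.2:** *Let $p=\Pr(X\ge q)$. The factor of an open state when it is rich is at least $kp/(1+kp)$ times its factor when it is a decoy.*

**Proof:** Suppose that the state has seen $j<k$ completed searches, of lengths $x_1,\dots,x_j$, followed by $f<q$ failures. Put $c=\prod_i\Pr(X=x_i)$. The factor for a rich state is $c\Pr(X>f)$. For a decoy it is

$$c\Big(\frac1k+\frac{k-1-j}{k}\Pr(X>f)\Big)\le c\Big(\frac1k+\Pr(X>f)\Big).$$

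The claim follows because $\Pr(X>f)\ge p$. ∎

**Theorem 4.3:** *If $\delta\le1/2$ and $T\ge8\log_2N$, then $t^*(\delta)\ge K(\delta)/(432\epsilon)$.*

**Proof:** We may assume that $t=t^*(\delta)$ is finite. By (2), $\sigma$ is finite and $t\ge4N$. Fix $m\le N$ and put $q=q_{mk}(\delta)$. It suffices to show that $(N/m)q\le432\epsilon t$. If $m>N/36$, then $(N/m)q\le36\sigma$, and (2) applies. Otherwise, let $n=2^h$ be the largest power of two with $18mn\le N$. Then $n\ge2$ and $n\ge N/(36m)$.

Take $6m$ complete binary trees of height $h$, in cyclic order. Known actions lead from each internal node to its children and from each leaf to its root, with reward $1-8\epsilon$. Independently in each tree, make a uniformly chosen leaf rich and the other leaves decoys. The useful action begins a corridor of $h$ moves, each with reward $1$, that ends at the next root. A tree and its corridor use at most $3n$ states, so the MDPU is in $\mathcal M$. The DM starts at the first root.

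The policy that always heads for the corridor reaches one after at most $2h$ tree moves. It then alternates $h$ corridor moves with $h$ tree moves. Its long-run reward is $1-4\epsilon$, and its total never lags that rate by more than $8\epsilon h$. Its mixing time is therefore at most $8h\le T$, and $\mathrm{Opt}\ge1-4\epsilon$.

Success at time $t$ thus requires a total of at least $(1-6\epsilon)t$, which allows at most $6\epsilon t$ plays of $a_0$. It also requires discovering every useful action. Otherwise the DM makes fewer than $N$ corridor moves, and earns less than $(1-8\epsilon)t+8\epsilon N\le(1-6\epsilon)t$.

Suppose that $6\epsilon t\le nq/2$. Condition on the history up to the DM's first entry into a given tree; this history is independent of the tree's contents. Continue until time $t$, or until she has played $a_0$ in this tree $nq/2$ times. If all its leaves were decoys, at least $n/2$ of them would be open at the end of every such history. Apply Lemma 4.2 to each possible rich leaf and average. Since $kp>\delta/m$ by (1), the rich leaf is open at the end with probability at least

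$$\frac12\cdot\frac{kp}{1+kp}\ge\frac{\delta}{3m}.$$

In that event the DM does not succeed at time $t$. Her probability of success is therefore at most $(1-\delta/(3m))^{6m}\le e^{-2\delta}<1-\delta$. The same bound then holds for some fixed MDPU, contradicting the choice of $t$. Hence $t>nq/(12\epsilon)\ge (N/m)q/(432\epsilon)$. ∎

When $\epsilon$ is so small that every state matters, we can say more.

**Theorem 4.4:** *If $\epsilon\le1/(8N)$, $T\ge4N^2$, and $\delta\le1/40$, then $t^*(\delta)\ge\bar K(20\delta)/(26\epsilon)$.*

**Proof:** Assume that $t=t^*(\delta)$ is finite, and put $q=q_{Nk}(20\delta)$. By (2), $t\ge4N^2$, and it suffices to prove $Nq\le24\epsilon t$.

Take a cycle of $N$ states, each independently rich or a decoy with equal probability. Every action other than $a_0$ moves to the next state. Useful actions have reward $1/2+4\epsilon N$, and the rest have reward $1/2$. With $v$ rich states, the best actions have average reward $\mu=1/2+4\epsilon v$ around the cycle. Over any number of moves, their total is within $4\epsilon N^2$ of that rate. Since $T\ge 4N^2$, we get $\mathrm{Opt}\ge\mu$.

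A DM who has played $a_0$ exactly $E$ times by time $t$ has earned at most $(t-E)\mu+\epsilon t$. So success requires $E\le6\epsilon t$. If a useful action is still hidden, she has earned at most $t(\mu-4\epsilon)+\epsilon t$, and does not succeed.

Suppose that $6\epsilon t\le Nq/4$. Let $\mathcal E$ be the event that, at time $t$, either $E>Nq/4$ or at least $N/4$ states are open. This event is determined by the history. It occurs whenever at least half the states are decoys, so $\Pr(\mathcal E)\ge1/2$.

Given the history, the kinds of the states are independent. By Lemma 4.2 and (1), each open state is rich with conditional probability at least $kp/(1+2kp)\ge10\delta/N$. Thus, given any history in $\mathcal E$, the DM fails with probability at least $1-e^{-5\delta/2}>2\delta$. Her overall probability of failure exceeds $\delta$, a contradiction. ∎

These bounds hold for a DM who knows $d$. A DM who does not can be slower by a factor of order $1/\epsilon$.

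**Example 4.5:** Let $M_0$ have one state, one known action with reward $1/2$, and nothing hidden. Let $M_x$ add a hidden action with reward $1$ and waiting time exactly $x$, so that $K=x$. A DM who knows $x$ succeeds in both from time $O(x/\epsilon)$ on.

Consider an algorithm that is not given $x$, and that with probability $3/4$ succeeds in $M_0$ from some fixed time on. Let $x$ be large and $t=\lfloor x/(5\epsilon)\rfloor$. With probability at least $3/4$, it plays $a_0$ at most $4\epsilon t<x$ times in its first $t$ steps in $M_0$. These histories have the same probability in $M_x$, where they leave it $t/2$ short of optimal. It then fails at every time in $[t,t/(4\epsilon))$. So it needs time $\Omega(x/\epsilon^2)$. ∎

## 5 LEARNING AT THE DISCOVERY COST

Fix $\delta\in(0,1)$ with $K(\delta)<\infty$. We draw the randomness of discovery in advance. Let $\xi(s,i,t)$ be independent uniform variables on $(0,1)$, independent of the randomness of transitions. If $j\ge1$ actions are hidden at $s$, the $t$th play of the $i$th search there makes a discovery exactly when $\xi(s,i,t)\le D(j,t,s)$. Put

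$$X_{s,i}=\min\{t:\xi(s,i,t)\le d(t)\},\qquad Y_s=\max_{i\le k}X_{s,i},\qquad\Sigma=\sum_s\sum_{i\le k}X_{s,i}.$$

The $X_{s,i}$ are independent copies of $X$, so $\Pr(\Sigma>\sigma)\le\delta$. We use two consequences repeatedly:

- At most $\Sigma$ plays of $a_0$ occur at states where something is still hidden.
- If a search at $s$ has failed $Y_s$ times, nothing is hidden at $s$.

Equal search at all states already matches Theorem 4.4. Let $t^\circ(\beta)$ be the learning time for the members of $\mathcal M$ with nothing hidden, with $3\epsilon/2$ in place of $2\epsilon$ in Definition 3.1. It does not depend on $d$.

**Proposition 5.1:** $t^*(2\delta+\beta)\le t^\circ(\beta)+2\bar K(\delta)/\epsilon$.

**Proof:** On first reaching a state, play $a_0$ until it fails $q_{Nk}(\delta)$ times in a row. Then show the available actions to an algorithm attaining $t^\circ(\beta)$, which chooses all other moves. With probability at least $1-2\delta$, we have $\Sigma\le\sigma$ and $Y_s\le q_{Nk}$ for all $s$. Given this event, that algorithm sees exactly the underlying MDP, and $a_0$ is played at most $\bar K$ times. With conditional probability at least $1-\beta$, the total reward at every time $t\ge t^\circ+\bar K$ is then at least $t(\mathrm{Opt}-3\epsilon/2)-\bar K$. ∎

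To replace $\bar K$ by $K$, we must decide where to search. We first do this for a given target reward $\rho$, and then show how to find the target.

**Pursuing a target:** Put

$$\eta=\frac1{\lceil18/\epsilon\rceil},\qquad w(x)=\frac1{2x\log_2^2(2x)}\quad(x\ge1).$$

The function $w$ is decreasing, and summing over dyadic blocks gives $\sum_{n\ge1}w(n)\le\pi^2/12<1$. For a positive integer $z=2^{i-1}\ell$ with $\ell$ odd, put $\omega(z)=w(i)w(\ell)$. Then $\sum_z\omega(z)\le1$.

The procedure below has a search budget $b$. It keeps a *level* $u(s)$ and a *patience* $\mathrm{pat}(s)$ for each state, a *deficit* $Z(s,a)$ for each known action $a\ne a_0$, and a counter $n(z)$ for each positive integer $z$. All are $0$ at the start of a run. Let $f(s)$ be the number of failures in the current search at $s$. This number carries over between runs.

> PURSUE$(\rho,b)$: At each step, with current state $s$, use the first rule that applies.
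>
> 1. If $f(s)+1\le\mathrm{pat}(s)$, play $a_0$.
> 2. If some known action $a$ has $Z(s,a)\le u(s)^3/\eta$, play it. On receiving reward $r$ and reaching $s'$, add $\rho-r+u(s')-u(s)$ to $Z(s,a)$.
> 3. Otherwise, play $a_0$, increase $u(s)$ by $\eta$, and reset all $Z(s,\cdot)$ to $0$. If $u(s)$ is now an integer $z$, increase $n(z)$ by $1$, and then set $\mathrm{pat}(s):=\max\{\mathrm{pat}(s),\ b\,\omega(z)\,w(n(z))\}$.

Thus the $n$th state to reach an integer level gets roughly a $1/n$ share of that level's budget. The *shortfall* of a run is the sum of $\rho-r$ over its steps so far.

**Lemma 5.2:** *Let $0<\rho\le R\le V$. As long as all levels are at most $V$, the shortfall is at most $\rho(\Sigma+b)+8NAV^4/\eta^2$.*

**Proof:** Once nothing is hidden at $s$, rule 1 is used there at most $\mathrm{pat}(s)$ times. Also $\sum_s\mathrm{pat}(s)\le b\sum_z\omega(z)\sum_nw(n)\le b$. So rule 1 contributes at most $\rho(\Sigma+b)$. Rule 3 is used at most $NV/\eta$ times, and contributes at most $NV^2/\eta$.

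The level of the current state starts at $0$ and is never negative, and rule 3 raises it by at most $NV$ in total. Hence the terms $u(s')-u(s)$ in rule 2 sum to at least $-NV$. So rule 2 contributes at most $NV$ plus the sum of all additions to deficits.

Group these additions by state, action, and level of the state. There are at most $2NAV/\eta$ groups. By the test in rule 2, each sums to at most $V^3/\eta+\rho+V\le3V^3/\eta$. Adding the contributions proves the claim. ∎

It remains to bound the levels. Let $V_t(s)$ be the optimal expected $t$-step total reward in the underlying MDP, and put $\rho^*=\min_sV_T(s)/T$. By the definition of mixing time, $\rho^*\ge\mathrm{Opt}-\epsilon$. For a stationary policy $\pi$, write $r_\pi$ for its vector of expected rewards and $P_\pi$ for its transition matrix.

**Lemma 5.3:** *There are a deterministic stationary policy $\pi$ and a function $c:S\to[0,TR]$ such that $\rho^*-r_\pi+P_\pi c\le c$.*

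**Proof:** Let $h=\max_{0\le t<T}(V_t-t\rho^*)$, which takes values in $[0,TR]$. Let $\mathcal B$ be the Bellman optimality operator. By monotonicity,

$$\mathcal Bh\ge\rho^*+\max_{1\le t\le T}(V_t-t\rho^*)\ge\rho^*+h,$$

where the last step uses $V_T-T\rho^*\ge0=V_0$. Take $\pi$ greedy for $h$, and $c=TR-h$. ∎

For $0<\beta<1$, let $\Delta$ be the least power of two that is at least $\max\{4TR,\,2\ln(2N/\beta)\}$, and put

$$\lambda=\ln\frac1{1-\delta},\qquad\Lambda=\lceil\log_2N\rceil+1,\qquad H=\Lambda\Delta,$$

$$G=\Big\lceil\frac{8\Lambda^2H\lambda}{\beta\eta}\Big\rceil,\qquad b^*=\frac{2\Lambda^2G\,K(\delta)}{w(2\Lambda)\,w(\log_2(4H))}.$$

PURSUE uses none of these numbers. The next lemma is the main step. Its idea is that a state can rise far only if $\pi$ soon leads from it to a state where discovery is unusually slow. There are few such states, so those that rise far receive enough patience to finish their searches.

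**Lemma 5.4:** *Consider a run of PURSUE$(\rho,b)$, started at any stopping time, with $0<\rho\le\rho^*-3\eta$ and $b\ge b^*$. The probability that the run starts, $\Sigma\le\sigma$, and some level ever exceeds $3H$ is at most $\beta$.*

**Proof:** We construct a ceiling $\bar u\le 3H$ that depends only on the MDP and on $\xi$, and show that the levels stay below it.

*Step 1: the ceiling.* For $0\le j\le\Lambda$, put $m_j=G2^j$ and $x_j=Km_j/N$. Let

$$S_j=\{s:Y_s>x_j\}\ \text{ if }m_j\le N,\qquad S_j=\emptyset\ \text{ otherwise}.$$

These sets decrease with $j$, and $S_\Lambda=\emptyset$. If $m_j\le N$, the definition of $K$ gives $x_j\ge q_{m_jk}$, so $\Pr(Y_s\le x_j)^{m_j}\ge1-\delta=e^{-\lambda}$. Hence, for all $j$ and $s$,

$$\Pr(s\in S_j)\le\lambda/m_j. \tag{3}$$

If $m_j>N$, then $x_j\ge\sigma$. So, for all $j$ and $s$,

$$\Sigma\le\sigma\ \text{ and }\ s\notin S_j\quad\Longrightarrow\quad Y_s\le x_j. \tag{4}$$

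Take $\pi$ and $c$ from Lemma 5.3, and let $\gamma=1-\eta/H$. Run an auxiliary chain with matrix $P_\pi$ from $s$, independently of $\xi$, and let $\tau_j\ge0$ be its hitting time of $S_j$. Put $\phi_j(s)=E[\gamma^{\tau_j}\mid\xi]$, with $\gamma^\infty=0$. Then $\phi_j=1$ on $S_j$ and $\phi_j=\gamma P_\pi\phi_j$ elsewhere. So $P_\pi\phi_j\le\phi_j+\eta/H$ everywhere. Define

$$\bar u=H+1+c+\Delta\sum_{j=0}^{\Lambda-1}\phi_j.$$

Since $1+c\le\Delta/2$, we have $H+1\le\bar u\le3H$. Since $\Delta\Lambda=H$, Lemma 5.3 gives

$$\rho-r_\pi+P_\pi\bar u\le\bar u-2\eta. \tag{5}$$

*Step 2: few states have a high ceiling.* Put $z_j=H+j\Delta$ and $C_j=\{s:\bar u(s)\ge z_j\}$. If $j\ge1$ and $s\in C_j$, then $\sum_i\phi_i(s)\ge j-1/2$. The $\phi_i(s)$ are at most $1$ and decrease with $i$, so this sum is at most $j-1+\Lambda\phi_{j-1}(s)$. Thus $\phi_{j-1}(s)\ge1/(2\Lambda)$.

By (3) and the independence of the auxiliary chain,

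$$E\,\phi_{j-1}(s)\le\sum_{t\ge0}\gamma^t\frac{\lambda}{m_{j-1}}=\frac{H\lambda}{\eta\, m_{j-1}}.$$

Therefore

$$E|C_j|\le\frac{2\Lambda NH\lambda}{\eta G2^{j-1}}\le N2^{-j}\frac\beta{2\Lambda}.$$

By Markov's inequality and a union bound over $1\le j\le\Lambda$, with probability at least $1-\beta/2$,

$$|C_j|\le N2^{-j}\qquad\text{for }0\le j\le\Lambda. \tag{6}$$

*Step 3: a first crossing requires a large deficit for $\pi$.* Assume (6) and $\Sigma\le\sigma$. Let $y(s)$ be the largest multiple of $\eta$ not exceeding $\bar u(s)$. Suppose that rule 3, applied at $s$, is about to violate $u\le\bar u$ for the first time. Then $u(s)=y(s)$.

Let $j$ be least with $s\notin S_j$. Since $\phi_i(s)=1$ for $i<j$, we have $\bar u(s)\ge z_j+1$, and so $y(s)\ge z_j$. Thus $s$ has already reached the integer level $z_j$. Only states in $C_j$ have done so. By (6), $s$ was the $n$th of them for some $n\le N2^{-j}$, and therefore $w(n)\ge2^j/(2N\Lambda^2)$.

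The number $z_j=(\Lambda+j)\Delta$ is at most $2H$, and its odd part is at most $2\Lambda$. So $\omega(z_j)\ge w(2\Lambda)w(\log_2(4H))$. By the choice of $b^*$ and (4),

$$\mathrm{pat}(s)\ge GK2^j/N=x_j\ge Y_s.$$

Rule 1 does not apply, so $f(s)\ge Y_s$ and nothing is hidden at $s$. In particular, $\pi(s)$ is known. Rule 2 does not apply either, so

$$Z(s,\pi(s))>H^3/\eta. \tag{7}$$

*Step 4: such a deficit is unlikely.* Condition on $\xi$ and on the history before the run. This fixes $\bar u$ and leaves the law of future transitions unchanged. Fix $s$, and consider the additions $\zeta$ to $Z(s,\pi(s))$ made while $u(s)=y(s)$ and $u\le\bar u$. By (5), each has conditional mean at most $\bar u(s)-2\eta-y(s)\le-\eta$. Each lies in an interval of length $R+3H\le4H$. For $\theta=\eta/(2H^2)$, Hoeffding's lemma gives

$$E[e^{\theta\zeta}\mid\text{past}]\le e^{-\theta\eta+2\theta^2H^2}=1.$$

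By the maximal inequality for nonnegative supermartingales, the sum of these additions ever exceeds $H^3/\eta$ with probability at most $e^{-H/2}\le\beta/(2N)$. So the probability that (7) occurs at a first crossing, at any state, is at most $\beta/2$. Together with Step 2, this proves the lemma. ∎

**Finding the target:** The candidate targets are the multiples $j\eta$. We split the indices $j$ into blocks $[2^i,2^{i+1})$ and bisect each block, starting with the highest. A target that is too high may pass a test, but the surplus earned during that test pays for the resulting mistake.

> SWEEP$(B,e)$: For $i=e,e-1,\dots,0$, put $B_i=B/(2(i+1)^4)$ and call BISECT$_i(2^i,2^i)$. If all these calls return, play $a_0$ forever.
>
> BISECT$_i(j,n)$: If $n=1$, run TEST$_i(j,\infty)$ and return. Otherwise, run TEST$_i(j+n/2,\lceil2iB_i/(n\eta)\rceil)$. If it passes, call BISECT$_i(j+n/2,n/2)$. Then, in either case, call BISECT$_i(j,n/2)$.
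>
> TEST$_i(j,\tau)$: Start a new run of PURSUE$(j\eta,\,B_i/(4j\eta))$. Before each step, stop and *fail* if the shortfall exceeds $B_i-j\eta$. After $\tau$ steps, stop and *pass*.

The shortfall of a test never exceeds $B_i$. Let $j^*=\lfloor\rho^*/\eta\rfloor-3$, and define the *loss* of a sequence of steps as the sum of $j^*\eta-r$ over those steps. Put $I=\lceil\log_2(R/\eta)\rceil+1$ and

$$B^*(\beta)=2I^4\big(4Rb^*+1300\,NAH^4/\eta^2\big),$$

where $b^*$ and $H$ are computed with $\beta/I$ in place of $\beta$.

**Lemma 5.5:** *Suppose that $j^*\ge1$, $2^e\ge R/\eta$, and $B\ge B^*(\beta)$, and start SWEEP$(B,e)$ at any fixed time. The probability that $\Sigma\le\sigma$ and its loss ever exceeds $2B$ is at most $\beta$.*

**Proof:** Let $i^*$ be the block containing $j^*$, so that $i^*+1\le I$. Call a test *low* if its index is at most $j^*$. Until a low test fails, every low test lies on the recursion path to $j^*$, so there are at most $I$ of them.

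Each of these has target $\rho\le\rho^*-3\eta$ and budget at least $b^*\ge\sigma$. If $\Sigma\le\sigma$ and its levels stay at most $3H$, then Lemma 5.2 bounds its shortfall by

$$B_{i^*}/2+648NAH^4/\eta^2\le B_{i^*}-\rho,$$

so it does not fail. By Lemma 5.4, the probability that $\Sigma\le\sigma$ and some low test fails is at most $\beta$. Assume from now on that none fails.

Call BISECT$_i(j,n)$ *high* if $j>j^*$. We claim that the loss of a high call never exceeds $(1+\log_2n)B_i$. This is clear for $n=1$. For $n>1$, the loss of its test never exceeds $B_i$. If the test passes, its loss is at most $(1-i)B_i$, because it ran for at least $2iB_i/(n\eta)$ steps with a target at least $n\eta/2$ above $j^*\eta$. By induction, the call on the upper half then loses at most $iB_i$. In all cases, the loss before the call on the lower half is at most $B_i$. That call adds at most $(\log_2n)B_i$, which proves the claim.

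So each block $i>i^*$ loses at most $(i+1)B_i$. Now take $i=i^*$, and consider a call with $n>1$ on the path to $j^*$.

- If its test is low, the target is less than $n\eta/2$ below $j^*\eta$. The test therefore loses at most $(i+1)B_i+n\eta/2$.
- Otherwise, the test and the high call that may follow it lose at most $(i+1)B_i$ together.

There are $i$ such calls. The path ends in TEST$_i(j^*,\infty)$, which runs forever and loses at most $B_i$. The block thus loses at most $(i+1)^2B_i+2^i\eta\le(i+1)^2B_i+R$. Altogether, the loss is at most $\sum_i(i+1)^2B_i+R\le2B$. ∎

We can now prove the main theorem. The notation $\tilde O$ hides an absolute constant and a fixed power of $\log(2NTR/(\epsilon\beta))$. It hides nothing that depends on $d$ or $k$.

**Theorem 5.6:** *Let $\delta,\beta\in(0,1)$ and $\lambda=\ln(1/(1-\delta))$. Suppose that rewards lie in $[0,R]$ and $K(\delta)<\infty$. Put*

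$$t_0=\Big(1+\frac{TR\lambda}{\beta\epsilon}\Big)\frac{R\,K(\delta)}\epsilon+\frac{NA(TR)^4}{\epsilon^3}.$$

*(a) There is an algorithm that, given the parameters, with probability at least $1-\delta-\beta$ succeeds at all times from $\tilde O(t_0)$ on.*

*(b) There is an algorithm whose only input is $\epsilon$ and that, for all values of the other parameters, with probability at least $1-\delta-\beta$ succeeds at all times from $\tilde O(Rt_0/\epsilon)$ on.*

*Both statements remain true with $3\epsilon/2$ in place of $2\epsilon$ in the definition of success.*

**Proof:** It suffices to attain average reward $\rho^*-9\eta\ge\mathrm{Opt}-3\epsilon/2$. If $j^*<1$, then $\rho^*<4\eta$, and this is automatic. Otherwise $j^*\eta\ge\rho^*-4\eta$, so it suffices that the loss at time $t$ be at most $5\eta t$. Substituting the definitions gives $B^*(\beta)/\eta=\tilde O(t_0)$.

For (a), run SWEEP$(B^*(\beta),I)$. By Lemma 5.5, with probability at least $1-\delta-\beta$ the loss never exceeds $2B^*(\beta)$. This suffices for all $t\ge B^*(\beta)/\eta$.

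For (b), in epoch $e=1,2,\dots$, run SWEEP$(\eta2^e,e)$ for exactly $2^e$ steps. Replacing $\beta$ by $\beta/x$, for $x\ge1$, multiplies $H$ by at most $2(1+\ln x)$. So it multiplies $B^*$ by at most a fixed polynomial in $x$. Hence there is an $e_0$ with $2^{e_0}=O(B^*(\beta)/\eta)$ such that

$$\eta2^{e_0+v}\ge B^*(\beta w(v+1))\qquad\text{for all }v\ge0.$$

The right side is at least $R$, so Lemma 5.5 applies to every epoch from $e_0$ on. The event $\Sigma\le\sigma$ is common to all epochs, and $\sum_vw(v+1)\le1$. Thus, with probability at least $1-\delta-\beta$, the loss within each epoch $e\ge e_0$ never exceeds $2\eta2^e$.

The earlier epochs lose at most $R2^{e_0}$ together, and the epochs begun by time $t$ have total length at most $2t$. The loss at time $t$ is therefore at most $R2^{e_0}+4\eta t$. This is at most $5\eta t$ once $t\ge R2^{e_0}/\eta$. ∎

Taking $d\equiv1$, $k=1$, and $\delta=\beta$ shows in passing that $t^\circ=\tilde O(NAT^4/\epsilon^3)$. We now combine the upper and lower bounds, with $R=1$.

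**Corollary 5.7:** *Let $\epsilon\le1/8$, $\delta\le1/2$, and $T\ge8\log_2N$. The following hold for every $d$.*

*(a) For $0<\kappa<1$,*

$$t^*(\delta)\ge\frac{K(\delta)}{432\epsilon}\qquad\text{and}\qquad t^*((1+\kappa)\delta)=\tilde O\Big(\frac{TK(\delta)}{\kappa\epsilon^2}+\frac{NAT^4}{\epsilon^3}\Big).$$

*(b) The factor $T/\epsilon$ can instead be placed in the confidence:*

$$t^*(\delta)=\tilde O\Big(\frac{K(\epsilon\delta/(2T))}\epsilon+\frac{NAT^4}{\epsilon^3}\Big).$$

*(c) If $\epsilon\le1/(8N)$, $T\ge4N^2$, and $\delta\le1/40$, then*

$$\frac{\bar K(20\delta)}{26\epsilon}\le t^*(\delta)\le\frac{2\bar K(\delta/3)}\epsilon+t^\circ(\delta/3).$$

*(d) The largest probability of succeeding at all sufficiently large times that can be guaranteed throughout $\mathcal M$ is exactly $\big(1-\prod_{t\ge1}(1-d(t))\big)^{Nk}$. The algorithm of Theorem 5.6(b) attains it.*

**Proof:** For $\delta\le1/2$ we have $\lambda\le2\delta$. Part (a) follows from Theorem 4.3 and Theorem 5.6 with $\beta=\kappa\delta$. For (b), use Theorem 5.6 with $(\epsilon\delta/(2T),\,\delta/2)$ in place of $(\delta,\beta)$. Part (c) combines Theorem 4.4 and Proposition 5.1.

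The number in (d) is $\Pr(X<\infty)^{Nk}$, which is an upper bound by Example 4.1. If it is positive, $K(\delta')$ is finite for every $\delta'\in(1-\Pr(X<\infty)^{Nk},1)$. Apply Theorem 5.6(b), and let $\delta'$ decrease to the left endpoint and $\beta$ to $0$. ∎

The next proposition evaluates $K$ for three rates of discovery.

**Proposition 5.8:** *Let $\delta\le1/2$.*

*(a) If $d(t)=p\le1/2$ for all $t$, then $K=\Theta\big(N(k+\ln(1/\delta))/p\big)$.*

*(b) If $d(t)=\alpha/(t+\alpha)$ for a fixed $\alpha>0$, then $K$ is within a factor $O(\log(Nk/\delta))$ of*

$$Nk+N^{\max(1,1/\alpha)}(k/\delta)^{1/\alpha}.$$

*(c) If $\Pr(X>x)=1/\log_2(x+2)$, so that $d(t)\sim1/(t\ln t)$, then $\log_2K=Nk/\lambda+O(\log(2Nk))$.*

**Proof:** The number $q_n$ is the least $x$ with $\Pr(X>x)\le1-e^{-\lambda/n}$, and this threshold is $\Theta(\delta/n)$.

In (a), $q_n=\Theta(\ln(n/\delta)/p)$. Standard binomial tail bounds give $\sigma=\Theta((Nk+\ln(1/\delta))/p)$. Substitute these in the definition of $K$.

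In (b), $\Pr(X>x)=\Theta(x^{-\alpha})$, so $q_n=\Theta((n/\delta)^{1/\alpha})$. Up to constants, the maximum over $m$ is attained at $m=1$ or $m=N$. Together with $\sigma\ge Nk$, this gives the lower bound. To bound $\sigma$ above, truncate the waiting times at $y=q_{Nk}(\delta/2)$, which changes their sum with probability at most $\delta/2$. The truncated sum has mean $O(Nk\log(2y)+y)$. By a Chernoff bound, it exceeds twice its mean plus $O(y\ln(2/\delta))$ with probability at most $\delta/2$.

In (c), $\log_2q_n=n/\lambda+O(1)$, and $q_{Nk}\le K\le Nk\,q_{Nk}$. ∎

For constant $d$, the lower bound and Corollary 5.7(b) determine the discovery term up to logarithms in all parameters. In case (b), the exponent of $N$ changes form at $\alpha=1$, the boundary beyond which the mean waiting time is finite.

In case (c), fix $\epsilon$ and $\delta$, and let $A$ and $T$ be polynomial in $Nk$. Then $t^*(\delta)=2^{(1+o(1))Nk/\lambda}$, so even the constant in the exponent is determined. Here $\log K_0=\Theta(N/\delta)$ does not involve $k$. Under the conventions of Section 2, a bound polynomial in $K_0$ is therefore possible only if the parameter $N$ in its definition also accounts for the hidden actions.

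## 6 CONCLUSION

The time that unawareness adds to learning is governed by $K$, for every discovery probability function. When discovery times have heavy tails, attaining $K$ requires unequal search at different states. The DM can find a suitable allocation from her own shortfalls, without knowing the discovery probabilities, the size of the MDP, its mixing time, or its reward range.

Two gaps remain. First, our general bounds differ by a factor of $T/\epsilon$. Some power of this factor is necessary. Take the waiting time of Proposition 5.8(b) with $\alpha=1$, multiplied by a constant large enough to make the additive term negligible. With $k=1$, $\epsilon=1/(8N)$, and $T=4N^2$, Theorem 4.4 exceeds $K/\epsilon$ by a factor of $(T/\epsilon)^{1/3}$, up to logarithms. We do not know the exact interpolation between $K$ and $\bar K$. Second, we have not optimized the powers of $T$ and $1/\epsilon$ in the additive term. Proposition 5.1 can use any algorithm for ordinary MDPs, and it would be useful to have an equally general reduction that pays $K$ in place of $\bar K$.
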